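# Approximation of Nonlinear Systems by Stable Additive Nonlinear ARX Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks which nonlinear systems can be simulated by an additive nonlinear autoregressive model with exogenous input (ANARX). For an i.i.d. uniform input and any square-integrable, strictly causal, time-invariant system, the infimal mean-square simulation error of noise-free models of all orders equals the variance of the interaction between the newest input and the earlier ones. Smooth, globally exponentially stable models with two output lags and three input lags approach this value. In particular, they approximate every such system that does not depend on the newest input. Two limits of this property are also determined. Under small bounded equation noise of amplitude $\sigma$, with a density bounded away from zero on an interval, the minimax excess mean-square error over Lipschitz systems of memory $n\ge3$ has exact order $\sigma^{2/n}$. In the worst case over inputs, an analytic finite-memory system is a limit of continuous ANARX models only if it is itself additive.**

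***Index Terms*—Additive nonlinear systems, curse of dimensionality, incremental stability, simulation error, universal approximation, variable selection.**

## I. Introduction

High-order ARX models are useful in linear identification because they approximate every stable linear system [2]. For nonlinear systems, a similar guarantee is available if the model may contain a general function of many delayed inputs [3]. Nonparametric estimation of such a function, however, suffers from the curse of dimensionality.

A common remedy is the additive nonlinear ARX (ANARX) model

$$y_k=\sum_{j=1}^{s}f_j(y_{k-j})+\sum_{j=1}^{t}g_j(u_{k-j})+\varepsilon_k,\qquad k\ge1, \tag{1}$$

where $u_k$, $y_k$ and $\varepsilon_k$ are the input, the output and the noise, and all the functions are univariate [4]. Mu, Zheng and Bai [1] study identification and variable selection for (1) by smooth backfitting and the nonnegative garrote. They motivate the model as an approximation richer than a linear one, whose orders must be taken large when the structure is unknown. This raises a basic question: *how well can (1) approximate a system that is not additive?*

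The qualitative behavior and state-space realization of (1) are discussed in [5], [6], but its approximation power appears not to have been determined. Existing universality theorems concern other structures. Volterra series and echo state networks approximate fading-memory systems uniformly [3], [7]. NARX networks, which apply a multilayer perceptron jointly to all regressors, simulate recurrent networks with a slowdown [8]. The closest result is that of Gonon and Ortega [9], who prove $L^p$ universality of several reservoir families for input processes much more general than the one used here. Their models have a hidden state whose dimension grows with the accuracy. In contrast, (1) has no hidden state and no multivariate nonlinearity. The only signal it feeds back is the one that must track the true output.

This paper answers the question for the free-run simulation error.

1. For i.i.d. uniform inputs and noise-free models, the only obstacle in mean square is the interaction of $u_{k-1}$ with earlier inputs. Everything else is approximated by smooth, globally exponentially stable models of the *fixed* order $(s,t)=(2,3)$.
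2. Small bounded equation noise, with a density bounded away from zero on an interval, brings back the curse of dimensionality. For the same inputs and Lipschitz systems of memory $n\ge3$, the minimax excess mean-square error has order $\sigma^{2/n}$, even when arbitrary orders are allowed.
3. In the worst case over inputs, continuous models of arbitrary orders cannot approximate any non-additive analytic system of finite memory.

Several ingredients are borrowed. Storing data in the digits of a real number is familiar from neural computation and Kolmogorov–Arnold representations [10], [11]. Shah and Peters [12] hide one variable in the low-order digits of another to prove an impossibility theorem for tests. Here the function that reads the digits is steep and oscillatory and lies inside a feedback loop, so the main task is to make that loop stable for every input without leaving the class (1). The noise lower bound combines dithering [13] with a counting argument in the tradition of [14].

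Section II formulates the problem. Section III treats noise-free models and gives a consequence for variable selection. Section IV treats equation noise and worst-case errors. Section V gives examples, and Section VI concludes. The main proofs are in the Appendix.

*Notation:* For a random variable, $\|X\|=(EX^2)^{1/2}$. The maximum and Euclidean norms are $|\cdot|_\infty$ and $|\cdot|_2$, and $\lfloor x\rfloor$ is the integer part of $x$. A function is *smooth* if its derivatives of every positive order exist and are bounded.

## II. Problem Formulation

The input $u_k\in[0,1]$ is defined for all $k\in\mathbb Z$. A *model* $M$ of order $(s,t)$ is a recursion (1) with real Borel functions $f_j,g_j$ and deterministic initial outputs $y_0,\ldots,y_{1-s}$. Functions with indices beyond the orders are taken to be zero.

*Assumption 1:* The inputs are independent and identically distributed (i.i.d.), uniformly on $[0,1]$. The noise is $\varepsilon_k=\sigma e_k$, where $\sigma\ge0$ and the $e_k\in[-1,1]$ are i.i.d. and independent of the input.

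The system to be approximated, called the *target*, is

$$z_k=H(u_{k-1},u_{k-2},\ldots),$$

where $H$ is Borel and $\|z_k\|<\infty$. The model receives the same input and feeds back its own outputs. Its simulation error is

$$\mathcal E(M,H)=\limsup_{k\to\infty}\|y_k-z_k\|.$$

The mean-square lower bounds below hold for all models. The upper bounds use only the following well-behaved ones.

*Definition 1:* A model is *regular* if its functions are smooth and there are $C<\infty$ and $0<\rho<1$ such that

$$|y_k-y_k'|\le C\rho^k\max_{0\le j<s}|y_{-j}-y'_{-j}|,\qquad k\ge1, \tag{2}$$

for any two solutions driven by the same sequences $u_k\in[0,1]$ and $\varepsilon_k\in[-\sigma,\sigma]$. The constants are independent of these sequences and of the initial outputs.

If a regular noise-free model is started from zero at time $-j$, then by (2) its outputs converge uniformly as $j\to\infty$. The limit is its *steady-state output*. It is a bounded target, satisfies (1) at all times, and attracts every solution.

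Finally, let $\widetilde H$ be the target with output

$$\widetilde z_k=E(z_k\mid u_{k-1})+E(z_k\mid u_{k-2},u_{k-3},\ldots)-Ez_k, \tag{3}$$

and put $\Delta(H)=\|z_k-\widetilde z_k\|$. Thus $\Delta(H)^2$ is the interaction variance in the two-way analysis of variance whose factors are the newest input and the whole earlier input. In particular, $\Delta(H)=0$ if $z_k$ does not depend on $u_{k-1}$.

## III. Mean-Square Approximation by Noise-Free Models

### A. The Best Simulation Error

*Theorem 1:* Suppose that Assumption 1 holds, and let $H$ be any target.

1) For every $\sigma\ge0$ and every model $M$,
$$\mathcal E(M,H)^2=\Delta(H)^2+\mathcal E(M,\widetilde H)^2. \tag{4}$$

2) If $\sigma=0$, then for every $\nu>0$ there is a regular model of order $(2,3)$ with $\mathcal E(M,\widetilde H)<\nu$.

Hence, for $\sigma=0$, the infimum of $\mathcal E(M,H)$ is $\Delta(H)$, both over all models and over regular models of order $(2,3)$.

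*Proof:* See the Appendix. ■

Five univariate functions therefore suffice to approximate interactions of any degree among $u_{k-2},u_{k-3},\ldots$. The constants in (2) depend on $H$ and $\nu$. The theorem concerns simulation and makes no claim about one-step predictors that are fed the outputs of the target.

### B. Construction of the Models

Fix integers $N\ge2$ and $m\ge1$ and a number $\eta>0$. Put $\ell=\eta N^{-m}$, $d(u)=\min(\lfloor Nu\rfloor,N-1)$ and $d_k=d(u_k)$. It will suffice to approximate quantized targets

$$\zeta_k=a(d_{k-1})+b(d_{k-2},\ldots,d_{k-m-1}), \tag{5}$$

where $a$ and $b$ take values in $\eta\mathbb Z$. Let $R=\max|a|+\max|b|+2\eta+1$, and suppose that $\sigma\le\ell/8$. The construction has three tuning parameters, $0<q<\pi<1$ and $0<\mu\le1/4$.

**Step 1: Store the recent inputs in the output.** Each $x\in\ell\mathbb Z$ has a unique expansion $x=\eta(x^{(0)}+\sum_{i=1}^m x^{(i)}N^{-i})$ with $x^{(0)}\in\mathbb Z$ and digits $x^{(1)},\ldots,x^{(m)}\in\{0,\ldots,N-1\}$. Define

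$$f^\circ(x)=b(x^{(1)},\ldots,x^{(m)})+\eta\sum_{i=1}^{m-1}x^{(i)}N^{-i-1},\qquad g^\circ(d)=a(d)+\frac{\eta d}{N}.$$

The lattice recursion

$$x_k=f^\circ(x_{k-1})+g^\circ(d_{k-1}) \tag{6}$$

shifts the digits by one place and inserts $d_{k-1}$. Its outputs satisfy $|x_k|\le R-\eta$. After $m+1$ or more steps from any lattice point,

$$0\le x_k-\zeta_k\le\eta-\ell. \tag{7}$$

Choose a smooth $f$ with $|f|\le R$ that vanishes outside $(-R,R)$ and equals $f^\circ(x)$ on $[x-\ell/4,x+\ell/4]$ for each lattice point with $|x|\le R-\eta$.

**Step 2: Add rare resets.** Choose smooth functions $g,\chi$ on $[0,1]$ with $|g|\le R$ and $0\le\chi\le1$ such that

$$g(u)=g^\circ(d(u)),\qquad \chi(u)=\mathbf 1\{u\le\pi\}$$

outside a set $\mathcal T$ of measure at most $q$. Put

$$W_k=g(u_{k-1})+12R\,[\chi(u_{k-1})+\chi(u_{k-2})]+\varepsilon_k.$$

A pulse of $\chi$ drives the output to the region where $f=0$, which erases the stored digits.

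**Step 3: Force resets for every input.** Some input sequences contain no pulses, so a slow integrator is added. Let $\theta(y)=\exp(-1/(y-20R))$ for $y>20R$ and $\theta(y)=0$ otherwise. Both $\theta$ and $\theta'$ take values in $[0,1]$. Set

$$p=E\theta(W_k),\qquad \kappa=\frac{p}{8R},\qquad \lambda=1-\mu\kappa.$$

Here $p>0$, since $W_k\ge22R$ with positive probability. Consider

$$y_k=f(y_{k-1})+W_k+c_k, \tag{8}$$

$$c_{k+1}=\lambda c_k+\mu[p-\theta(y_k)]-\mu\omega[p-\theta(y_{k-T})], \tag{9}$$

where $T$ and $\omega\in[0,\mu\kappa]$ are specified below. In the absence of resets, $c_k$ rises until it causes one. Under the random input, occasional double pulses balance this drift and keep $c_k$ near zero.

**Step 4: Eliminate the integrator.** If $\sigma=0$, take $T=\omega=0$. With $c_k$ defined by (8), equation (9) is exactly the model (1) of order $(2,3)$ with

$$\begin{aligned}
&f_1(y)=f(y)+\lambda y+\mu[p-\theta(y)],\qquad f_2=-\lambda f,\\
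&g_1=g+12R\chi,\qquad g_2=12R\chi-\lambda g_1,\qquad g_3=-12R\lambda\chi.
\end{aligned}$$

If $\sigma>0$, choose $T$ so large that $\omega:=\lambda^T\le\mu\kappa$, and put

$$c_k=\mu\sum_{j=1}^T\lambda^{j-1}[p-\theta(y_{k-j})].$$

Then (8) is a model (1) of order $(T,2)$. In both cases, (8) and (9) hold for all $k\ge1$.

*Lemma 1:* Suppose that Assumption 1 holds and $\sigma\le\ell/8$. The model of Steps 1–4 is regular, and $\pi,q,\mu$ can be chosen so that $\limsup_k\|y_k-\zeta_k\|\le2\eta$.

*Proof:* See the Appendix. ■

### C. A Consequence for Variable Selection

Suppose that the noise enters through the sensor rather than through the recursion. The data are $(u_k,z_k+v_k)$, $k=1,\ldots,L$, where the $v_k$ are i.i.d. $\mathcal N(0,\varsigma^2)$, $\varsigma>0$, and independent of the input.

*Corollary 1:* Let the input be as in Assumption 1. Suppose that a test rejects with probability at most $\alpha$ whenever $z_k$ is the steady-state output of a regular noise-free model of order $(2,3)$. Then it rejects with probability at most $\alpha$ for every target with $\Delta(H)=0$.

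*Proof:* Let $M$ be such a model. Its steady-state output is at distance $\mathcal E(M,H)$ from $z_k$. Conditioning on the input and applying Pinsker's inequality bounds the total variation distance between the two data laws by $\sqrt L\,\mathcal E(M,H)/(2\varsigma)$. By Theorem 1, this can be made arbitrarily small. ■

The steady-state output of every regular noise-free model has $\Delta=0$. Thus, at any sample size, a procedure that uniformly controls false selections of the lags beyond $(2,3)$ has no power to detect them. This does not contradict the pointwise consistency studied in [1] under equation noise. It shows that, under sensor noise, qualitative smoothness and stability are not enough to certify that a further lag is needed.

## IV. Approximation Under Equation Noise and in the Worst Case

### A. The Sharp Noise Rate

Equation noise destroys low-order digits. One might hope to recover them by spreading the information over many lags. The next theorem shows that no model improves on the rate of the construction above.

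*Assumption 2:* The variable $e_k$ has a density that is bounded away from zero on some interval.

Let $\mathcal L_n$ be the set of targets $z_k=H(u_{k-1},\ldots,u_{k-n})$ with $|H(x)-H(x')|\le|x-x'|_\infty$.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold and $n\ge3$. There are $c,\sigma_0>0$, depending only on $n$ and the law of $e_k$, such that the following hold for each $0<\sigma\le\sigma_0$.

1) For every $H\in\mathcal L_n$, some regular model, of order depending on $H$ and $\sigma$, satisfies
$$\mathcal E(M,H)^2\le\Delta(H)^2+256\,\sigma^{2/n}.$$

2) There is $H\in\mathcal L_n$ with $\Delta(H)=0$ such that every model, of any order, satisfies
$$\mathcal E(M,H)^2\ge c\,\sigma^{2/n}.$$

*Proof:* See the Appendix. ■

An excess mean-square error $\delta^2$ throughout $\mathcal L_n$ thus requires a noise amplitude of order $\delta^n$. The exponential dependence on the dimension reappears in the required signal-to-noise ratio.

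### B. Worst-Case Approximation

For a noise-free model, define

$$\mathcal E_\infty(M,H)=\limsup_{k\to\infty}\ \sup_{u\in[0,1]^{\mathbb Z}}|y_k-z_k|.$$

*Theorem 3:* Let $z_k=H(u_{k-1},\ldots,u_{k-n})$, where $H\in C^1([0,1]^n)$ and $\partial H/\partial x_n\ne0$ on a dense set. The infimum of $\mathcal E_\infty(M,H)$ over noise-free models of all orders with continuous functions is zero if and only if $H(x)=\sum_{j=1}^nH_j(x_j)$ for some univariate functions $H_j$. The same equivalence holds for every real-analytic $H$ on $[0,1]^n$.

*Proof:* See the Appendix. ■

For example, a finite Volterra series containing a product of inputs at different lags stays at a positive worst-case distance from all continuous ANARX models.

## V. Examples

*Example 1:* Let $w_k=2u_k-1$. For $z_k=w_{k-1}w_{k-2}$, formula (3) gives $\widetilde z_k=0$. By (4), no model is better in mean square than the zero model. For the delayed target $z_k=w_{k-2}w_{k-3}$, the zero model is still optimal among models without output lags. Yet regular noise-free models of order $(2,3)$ make the mean-square error arbitrarily small.

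In the worst case, no continuous model of the delayed target improves on the error $1$ of the zero model. Suppose that $\mathcal E_\infty<1$, and take $k$ large. For each choice $w_{k-3}=\pm1$, the output $y_{k-1}$ changes sign as $w_{k-4}$ runs from $-1$ to $1$. Hence there are two pasts, with opposite values of $w_{k-3}$, that give the same $y_{k-1}$ for one value of $u_{k-2}$, and therefore for all values. By (1), the difference of the two values of $y_k$ does not depend on $u_{k-2}$. The difference of the two values of $z_k$ is $2w_{k-2}$, which takes both values $\pm2$. Some error is therefore at least $1$, a contradiction.

*Example 2:* The condition on $\partial H/\partial x_n$ in Theorem 3 cannot be dropped, even for smooth $H$. Let $S_k=u_{k-1}-u_{k-2}+1/2$, and let $f\ge0$ be smooth and positive exactly on $(-\infty,0)$. Consider $y_k=f(y_{k-1})+S_k$ and take $k\ge2$. If $S_k\ge0$, then $f(y_k)=0=f(S_k)$. If $S_k<0$, then $y_{k-1}\ge S_{k-1}\ge-S_k>0$, so $y_k=S_k$. Thus $y_k=f(S_{k-1})+S_k$ for $k\ge3$, and the model reproduces a non-additive finite-memory target exactly.

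## VI. Conclusion

For i.i.d. uniform inputs, the mean-square closure of the noise-free ANARX class consists exactly of the targets in which the newest input enters additively. Stable smooth models of order $(2,3)$ are dense in it. The cost of this property is measured by the noise rate of Theorem 2, and Theorem 3 shows that it has no worst-case counterpart. It is not decided here whether regular models with one output lag are dense, or what the noise rate is for targets smoother than Lipschitz.

## Appendix: Main Theoretical Proofs

*Proof of Lemma 1:* For all admissible inputs and noises,

$$-2R\le W_k\le26R,\qquad W_k-W_{k-1}\le16R. \tag{10}$$

First, we show that the steep function $f$ does not affect the integrator:

$$\theta(y_k)=\theta(W_k+c_k),\qquad k\ge2. \tag{11}$$

Suppose that either side is positive. Since $|f|\le R$, we have $W_k+c_k>19R$, and so $c_k>-7R$. By (9), $c_k\le\lambda c_{k-1}+2\mu$. Using $7R\kappa\le1$ and $\lambda\ge3/4$, we get

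$$\lambda(c_{k-1}-c_k)\ge\mu\kappa c_k-2\mu\ge-3\mu\ge-\lambda.$$

Thus $c_{k-1}\ge c_k-1$, and (8) and (10) give

$$y_{k-1}\ge W_{k-1}+c_{k-1}-R>19R-16R-1-R\ge R.$$

Hence $f(y_{k-1})=0$ and $y_k=W_k+c_k$, which proves (11).

Second, we show that resets occur at bounded intervals. If $k\ge1$ and $|y_k|<R$, then $\theta(y_k)=0$, and $-28R<c_k<4R$ by (8) and (10). Since $\omega\le\mu\kappa\le p/32$,

$$c_{k+1}-c_k\ge\mu(p-4R\kappa-\omega)\ge\mu p/4.$$

Therefore $|y_k|<R$ holds for at most $T_0=\lceil128R/(\mu p)\rceil+1$ consecutive positive times.

Third, we prove (2). Fix the input and the noise. Let a dot denote the derivative with respect to the initial outputs, in a direction of unit maximum norm. On any fixed time interval, $\dot y_k$ and $\dot c_k$ are uniformly bounded, because all the functions have bounded derivatives. Identity (11) holds for all initial outputs, so it can be substituted in (9) before differentiating. Since $0\le\lambda-\mu\theta'\le\lambda$,

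$$|\dot c_{k+1}|\le\lambda|\dot c_k|+\mu\omega|\dot c_{k-T}|,\qquad k\ge T+2.$$

As $\lambda+\mu\omega\le1-\mu\kappa(1-\mu)<1$, the sequence $\dot c_k$ decays geometrically with uniform constants.

By (8), $\dot y_k=f'(y_{k-1})\dot y_{k-1}+\dot c_k$. For $k\ge T_0+2$, one of $y_{k-1},\ldots,y_{k-T_0-1}$ has modulus at least $R$, and $f'$ vanishes there. Consequently,

$$|\dot y_k|\le\sum_{i=0}^{T_0}(\sup|f'|)^i\,|\dot c_{k-i}|.$$

Integrating along the segment between two initial conditions gives (2). The model is regular.

Fourth, we show that $c_k$ is small under Assumption 1. Define $\bar c_2=0$ and $\bar c_{k+1}=\lambda\bar c_k+\mu[p-\theta(W_k)]$. The variables $p-\theta(W_k)$ are centered, bounded by one, and independent at time distances of two or more. Hence

$$\|\bar c_k\|^2\le\frac{3\mu^2}{1-\lambda^2}\le\frac{3\mu}{\kappa}.$$

The map $c\mapsto\lambda c-\mu\theta(W_k+c)$ is $\lambda$-Lipschitz, and $|\theta(W_k+\bar c_k)-\theta(W_k)|\le|\bar c_k|$. So (9) and (11) yield

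$$|c_{k+1}-\bar c_{k+1}|\le\lambda|c_k-\bar c_k|+\mu|\bar c_k|+\mu\omega.$$

It follows that

$$\limsup_k\|c_k\|\le\delta_\mu:=(1+1/\kappa)\sqrt{3\mu/\kappa}+\mu. \tag{12}$$

Since $\kappa$ does not depend on $\mu$, we have $\delta_\mu\to0$ as $\mu\to0$.

Finally, we bound the error. For an integer $L>m+4$, let $\mathcal A_k$ be the event that

- $u_i\notin\mathcal T$ and $|c_i|\le\ell/8$ for $k-L\le i\le k$, and
- the last index $j<k$ with $u_j\le\pi$ lies in $[k-L,k-m-4]$.

By (12) and Chebyshev's inequality,

$$\limsup_kP(\mathcal A_k^c)\le\beta:=(m+3)\pi+(1-\pi)^L+(L+1)\left(q+64\delta_\mu^2/\ell^2\right).$$

On $\mathcal A_k$ we have $\chi(u_j)=1$, so $y_{j+2}\ge8R$ and $f(y_{j+2})=0$. For $j+3\le i\le k$, we have $W_i=g^\circ(d_{i-1})+\varepsilon_i$ and $|c_i+\varepsilon_i|\le\ell/4$. By induction and the choice of $f$, $|y_i-x_i|\le\ell/4$, where $x_i$ solves (6) from $x_{j+3}=g^\circ(d_{j+2})$. Since $k-(j+3)\ge m+1$, (7) gives $|y_k-\zeta_k|\le\eta$ on $\mathcal A_k$.

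In all cases $|y_k-\zeta_k|\le28R+|c_k|$. Thus

$$\limsup_k\|y_k-\zeta_k\|\le\eta+28R\sqrt\beta+\delta_\mu.$$

Choosing, in this order, $\pi$ small, $L$ large, $q$ small and $\mu$ small makes the right-hand side at most $2\eta$. ■

*Proof of Theorem 1:* Let $\mathcal G$ be generated by all the noises and by $u_{k-2},u_{k-3},\ldots$. Then $y_k=g_1(u_{k-1})+Y$, where $Y$ is $\mathcal G$-measurable. If $\|y_k\|<\infty$, both summands are square integrable because they are independent. The variable $z_k-\widetilde z_k$ has conditional mean zero given $u_{k-1}$, and also given $\mathcal G$. It is therefore orthogonal to $y_k$ and to $\widetilde z_k$, so

$$\|y_k-z_k\|^2=\Delta(H)^2+\|y_k-\widetilde z_k\|^2.$$

If $\|y_k\|=\infty$, both sides are infinite. This proves (4).

For part 2), take $N=2^m$. By martingale convergence,

$$E(z_k\mid d_{k-1})+E(z_k\mid d_{k-2},\ldots,d_{k-m-1})-Ez_k$$

tends to $\widetilde z_k$ in mean square as $m\to\infty$. Fix $m$ for which the distance is below $\nu/2$, and absorb the constant in the first term. Rounding both terms to $\eta\mathbb Z$ gives a target (5) within $\nu/2+\eta$ of $\widetilde z_k$. Apply Lemma 1 with $\eta<\nu/6$. ■

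*Proof of Theorem 2:* Put $m=n-1\ge2$.

For part 1), let $N=\lfloor(8\sigma)^{-1/n}\rfloor$ and $\eta=1/N$. For small $\sigma$ we have $N\ge2$, $\sigma\le N^{-n}/8=\ell/8$ and $1/N\le4\sigma^{1/n}$. Both conditional expectations in (3) are $1$-Lipschitz. Absorb the constant in one of them, evaluate each at the centers of the quantization cells, and round to $\eta\mathbb Z$. This gives a target (5) with $|\zeta_k-\widetilde z_k|\le2/N$. Lemma 1 provides a regular model with $\mathcal E(M,\widetilde H)\le4/N\le16\sigma^{1/n}$, and (4) proves part 1).

For part 2), use Assumption 2 to write the law of $e_k$ as a mixture that gives weight $\alpha_0>0$ to the uniform law on an interval $(b_0-l_0,b_0]$. For the rest of this proof, set

$$\ell=\sigma l_0,\quad N=\lceil(128/\ell)^{1/n}\rceil,\quad h=1/N,\quad K=N^m,\quad D=N+N^{m-1}.$$

Then $2h/\ell\le K/64$.

We first find a sign pattern that is far from a family of linear spaces. Let $I=\{0,\ldots,N-1\}$, and consider arrays indexed by the $K$ pairs $(i,j)\in I\times I^{m-1}$. For real vectors $P=(P_i)$ and $Q=(Q_j)$, let $V(P,Q)$ be the space of arrays

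$$\varphi(\lfloor P_i+Q_j\rfloor)+P_i'+Q_j',$$

where $\varphi,P',Q'$ are arbitrary. This space depends only on the partition of the indices into level sets of $\lfloor P_i+Q_j\rfloor$. Call the pair $(P,Q)$ *small* if there are at most $K/32+1$ level sets. For large $N$, a small pair has $\dim V(P,Q)\le K/32+1+D\le K/20$.

To count the partitions, write

$$\lfloor P_i+Q_j\rfloor=\lfloor P_i\rfloor+\lfloor Q_j\rfloor+C_{ij}.$$

The carries $C_{ij}\in\{0,1\}$ are determined by the weak ordering of the $D$ numbers $P_i-\lfloor P_i\rfloor$ and $1-Q_j+\lfloor Q_j\rfloor$. So there are at most $D^D$ carry arrays. Given the carries, the partition is determined by which of at most $K^2$ affine equations the $D$ integer parts satisfy. The set of satisfied equations is determined by its solution space, and that space is cut out by at most $D$ of them. The number of partitions is therefore at most

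$$D^D(K^2+1)^D=\exp\big(O(N^{m-1}\log N)\big)=e^{o(K)}.$$

Let $\xi$ be an array of independent fair signs, and let $\dim V\le K/20$. The ball of radius $\sqrt K$ in $V$ has a $\sqrt K/4$-net of at most $9^{K/20}$ points. If $\xi$ is within $\sqrt K/4$ of $V$, it is within $\sqrt K/2$ of a net point. It then disagrees with the signs of that point in at most $K/4$ places. By Hoeffding's inequality, this has probability at most $e^{-K/8}$ for each point. Since $(\ln9)/20<1/8$, a union bound shows that, for large $N$, some sign array $\xi$ satisfies

$$|\xi-x|_2^2>K/16\quad\text{for all small }(P,Q)\text{ and all }x\in V(P,Q). \tag{13}$$

Next we define the target. For $\tau\in[0,1]^m$, let $\psi(\tau)=\min_l\min(\tau_l,1-\tau_l)$, and put

$$F(h(\iota+\tau))=h\,\xi_\iota\,\psi(\tau),\qquad \iota\in I^m.$$

The function $F$ is $1$-Lipschitz on each cell and vanishes on the cell boundaries, so it is $1$-Lipschitz on $[0,1]^m$. The target $z_k=F(u_{k-2},\ldots,u_{k-n})$ belongs to $\mathcal L_n$, has $\Delta=0$, and satisfies $|z_k|\le h/2$.

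Suppose that some model has $\mathcal E(M,H)^2<\alpha_02^{-m-9}h^2$. Then, for a large $k$, the variable

$$S=(y_k-z_k)^2+(y_{k-1}-z_{k-1})^2$$

has mean below $\alpha_02^{-m}h^2/256$. Write $(u_{k-2},\ldots,u_{k-n})=h(\iota+\tau)$, where $\iota=(i,j)$ and $\tau$ are independent and uniform, and $i$ is the index of $u_{k-2}$. Condition on the event that $\psi(\tau)\ge1/4$ and $e_{k-1}$ is drawn from the uniform component. This event has probability $\alpha_02^{-m}$, so the conditional mean of $S$ is below $h^2/256$.

Under this conditioning, $y_{k-1}=X+\varepsilon_{k-1}$, where $X$ depends only on inputs and earlier noises, and $\varepsilon_{k-1}$ is uniform on an interval of length $\ell$. The residue $w$ of $y_{k-1}$ modulo $\ell$ is therefore uniform on $[0,\ell)$ and independent of all inputs and all other noises. Moreover,

$$y_{k-1}=w+\ell\,\lfloor(X+\sigma b_0-w)/\ell\rfloor.$$

By Fubini's theorem, we can fix $w$, $\tau$, the remaining inputs and the other noises so that the average of $S$ over $\iota\in I^m$ is below $h^2/256$.

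The only term of $X$ that depends on $i$ is $g_1(u_{k-2})$. Hence $y_{k-1}=w+\ell\lfloor P_i+Q_j\rfloor$ for some $P,Q$. The only terms of $y_k$ that depend on $i$ are $f_1(y_{k-1})$ and $g_2(u_{k-2})$. Hence, whatever the orders, the array of values of $y_k$ lies in $V(P,Q)$.

The output $y_{k-1}$ takes at most $2h/\ell+1\le K/64+1$ values in $[-h,h]$. Each index with $|y_{k-1}|>h$ has $S>h^2/4$, so there are at most $K/64$ such indices. Thus $(P,Q)$ is small. The array of values of $z_k$ is $h\psi(\tau)\xi$. By (13), the average of $(y_k-z_k)^2$ exceeds $h^2\psi(\tau)^2/16\ge h^2/256$, a contradiction.

Every model therefore has $\mathcal E(M,H)^2\ge\alpha_02^{-m-9}h^2$. Since $h\ge\frac12(\sigma l_0/128)^{1/n}$ for small $\sigma$, part 2) follows. ■

*Proof of Theorem 3:* An additive $H$ is itself a continuous model without output lags. For the converse, suppose that the infimum is zero. Fix $1\le r<n$, set the inputs older than $u_{-n}$ to zero, and write

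$$v=(u_{r-1},\ldots,u_0),\quad a=(u_{-1},\ldots,u_{r-n}),\quad b=(u_{r-n-1},\ldots,u_{-n}).$$

Then $z_r=H(v,a)$. Let $Z(v,a,b)=(z_0,\ldots,z_{r-1})$. The oldest argument of $z_i$ is $u_{i-n}$. After reordering, the Jacobian $\partial Z/\partial b$ is therefore triangular, with values of $\partial H/\partial x_n$ on its diagonal. It is nonsingular on an open dense set. Choose an interior point $(v^*,a^*,b^*)$ of this set, and let $z^*=Z(v^*,a^*,b^*)$.

By the inverse function theorem, there are $\delta>0$, a cube $B=\{x:|x-z^*|_\infty\le2\delta\}$ and a continuous map $\Gamma:B\to[0,1]^r$ with $Z(v^*,a^*,\Gamma(x))=x$. By uniform continuity, $a^*$ has a neighborhood $U$ such that

$$|Z(v^*,a,\Gamma(x))-x|_\infty\le\delta,\qquad a\in U,\ x\in B.$$

None of these objects depends on a model.

Let $0<\epsilon\le\delta$, and take a continuous model with $\mathcal E_\infty<\epsilon$. Relabel a sufficiently late time as $0$, so that $|y_i-z_i|\le\epsilon$ for all $i\ge0$ and all inputs. Put $Y(v,a,b)=(y_0,\ldots,y_{r-1})$. For each $a\in U$, the continuous map

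$$x\mapsto z^*+x-Y(v^*,a,\Gamma(x))$$

sends $B$ into itself. Brouwer's theorem gives a vector $b_a$ with

$$Y(v^*,a,b_a)=z^*. \tag{14}$$

For $0\le i\le r$, collect the terms of (1) that refer to negative times into $X_i(a,b)$, so that

$$y_i=\sum_{j=1}^{i}\big[f_j(y_{i-j})+g_j(u_{i-j})\big]+X_i(a,b). \tag{15}$$

By (14) and (15), $X_i(a,b_a)$ does not depend on $a\in U$ for $i<r$. Induction in (15) shows that the pasts $(a,b_a)$ and $(a^*,b_{a^*})$ produce the same $y_0,\ldots,y_{r-1}$ for *every* $v$. The difference between their values of $y_r$ is then independent of $v$. Hence, for all $v,v'$ and all $a\in U$,

$$|H(v,a)-H(v,a^*)-H(v',a)+H(v',a^*)|\le4\epsilon.$$

Letting $\epsilon\to0$ and differentiating at $a=a^*$ gives $\nabla_aH(v,a^*)=\nabla_aH(v',a^*)$. The admissible points $a^*$ are dense, so this holds everywhere by continuity. Therefore

$$H(v,a)=H(v,0)+H(0,a)-H(0,0).$$

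Applying this identity successively for $r=1,\ldots,n-1$ shows that $H$ is additive.

Finally, a constant $H$ is additive. If $H$ is analytic and nonconstant, reduce $n$ to the oldest lag on which it depends. Then $\partial H/\partial x_n$ is a nonzero analytic function, so it is nonzero on a dense set, and the preceding argument applies. ■

## References

[1] B. Mu, W. X. Zheng, and E.-W. Bai, "Variable selection and identification of high-dimensional nonparametric additive nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, no. 5, pp. 2254–2269, 2017.

[2] L. Ljung and B. Wahlberg, "Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra," *Adv. Appl. Probab.*, vol. 24, no. 2, pp. 412–440, 1992.

[3] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, no. 11, pp. 1150–1161, 1985.

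[4] R. Chen and R. S. Tsay, "Nonlinear additive ARX models," *J. Amer. Stat. Assoc.*, vol. 88, no. 423, pp. 955–967, 1993.

[5] R. K. Pearson, *Discrete-Time Dynamic Models*. New York: Oxford University Press, 1999.

[6] Ü. Kotta and N. Sadegh, "Two approaches for state space realization of NARMA models: Bridging the gap," *Math. Comput. Model. Dyn. Syst.*, vol. 8, no. 1, pp. 21–32, 2002.

[7] L. Grigoryeva and J.-P. Ortega, "Echo state networks are universal," *Neural Netw.*, vol. 108, pp. 495–508, 2018.

[8] H. T. Siegelmann, B. G. Horne, and C. L. Giles, "Computational capabilities of recurrent NARX neural networks," *IEEE Trans. Syst., Man, Cybern. B*, vol. 27, no. 2, pp. 208–215, 1997.

[9] L. Gonon and J.-P. Ortega, "Reservoir computing universality with stochastic inputs," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 1, pp. 100–112, 2020.

[10] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Comput. Syst. Sci.*, vol. 50, no. 1, pp. 132–150, 1995.

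[11] J. Schmidt-Hieber, "The Kolmogorov–Arnold representation theorem revisited," *Neural Netw.*, vol. 137, pp. 119–126, 2021.

[12] R. D. Shah and J. Peters, "The hardness of conditional independence testing and the generalised covariance measure," *Ann. Statist.*, vol. 48, no. 3, pp. 1514–1538, 2020.

[13] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, no. 4, pp. 162–165, 1964.

[14] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, no. 1, pp. 167–178, 1968.
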